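# Sampling with Random Quadratic Envelopes: Sharp Entropy Contraction for Sum-of-Norms Priors under a Log-Sobolev Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proximal Hamiltonian Monte Carlo (HMC) samples a non-smooth posterior $\pi\propto e^{-f-g}$ by keeping the smooth term $f$ and replacing the penalty $g$ with a fixed smooth envelope. We study the alternative of redrawing a quadratic envelope of $g$ at every iteration. This is the classical scale-mixture Gibbs sampler for the Bayesian lasso and its relatives, with fixed hyperparameters. We let $g$ be any sum of Euclidean norms of affine maps on $\mathbb R^d$, and $f$ any function with a $C_f$-Lipschitz gradient. If $f$ is convex and $\pi$ satisfies a log-Sobolev inequality with constant $\alpha$, we prove that each iteration removes at least a fraction $c\alpha/(\alpha+G\sqrt{C_f}+G^2\log d)$ of the relative entropy to $\pi$. Here $c$ is universal, and $G$ is an explicit matrix norm, which is of the order of the regularization weight for $\ell_1$ and total variation priors. For $d\ge 2+\sqrt{C_f}/G$, this one-step rate is optimal in the worst case up to a universal constant. We also treat non-convex $f$, deterministic starting points, and targets satisfying only a Poincaré inequality. Under the log-Sobolev inequality and for $f\in C^2$, sampling $\pi$ reduces to sampling smooth densities of condition number three, with a number of calls that is polylogarithmic in the dimension when $C_f/\alpha$ and $G^2/\alpha$ are bounded.

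## I. Introduction

Priors that promote sparsity are a standard part of Bayesian signal processing. The $\ell_1$-norm selects variables, total variation preserves edges, and analysis priors encode sparsity in redundant frames. These priors work because they are not differentiable. The same feature obstructs the Markov chain Monte Carlo (MCMC) methods that are needed for posterior means and credible intervals.

The obstruction grows with the dimension $d$. On smooth product targets, HMC can use leapfrog steps of size $d^{-1/4}$ [5]. With kinks in the potential, the step size falls to $d^{-1/2}$ [6]. Proximal MCMC methods [2]–[4] respond by smoothing with the Moreau-Yosida (MY) envelope. Shukla, Vats, and Chi [1] study proximal HMC (p-HMC), in which only the penalty is smoothed. They give conditions for geometric ergodicity and a practical rule for the smoothing parameter. Their theorem assumes an inward acceptance condition and provides no rate. This leaves a basic question: how much harder does a non-smooth prior make sampling in high dimensions?

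We answer this question for penalties that are sums of norms of affine maps. As in [1], the smooth part of the potential is kept intact. The fixed envelope of the penalty is replaced by a random quadratic one, whose law leaves the posterior exactly invariant. The construction is old [7], and it underlies widely used Gibbs samplers [8]–[11]. The convergence theory is new.

**Contributions.**

- Under a log-Sobolev inequality, we prove that the sampler contracts relative entropy at a rate in which $d$ appears only through $\log d$ (Theorem 1). The matrices in the penalty are arbitrary and enter through a single norm $G$. The smooth term may be non-convex. A Poincaré inequality gives the same bound on the spectral gap.
- In the log-Sobolev case, we obtain an explicit total variation bound from every starting point (Theorem 2). No warm start is needed.
- For convex $f$ and $d\ge2+\sqrt{C_f}/G$, we show that the worst-case one-step rate of the Gibbs sampler cannot be improved beyond a universal constant. In particular, the logarithm is necessary (Theorem 3).
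- For $f\in C^2$ and under a log-Sobolev inequality, we reduce the non-smooth problem to smooth problems of condition number three (Theorem 4). Guarantees for HMC-type methods on such problems therefore transfer.

Section II gives the model and reviews earlier work. Section III describes the sampler, and Section IV states its properties. Section V discusses the tuning parameter and the reduction to smooth sampling. Section VI contains examples, and Section VII concludes. Proofs are in the Appendix.

## II. Preliminaries

### A. Bayesian models

We consider a posterior $\pi(x)\propto e^{-U(x)}$ on $\mathbb R^d$, $d\ge2$, with potential $U=f+g$. We write $\|\cdot\|$ for the Euclidean and operator norms. Inside numerical constants, $\pi$ has its usual meaning.

**Assumption 1.** The function $e^{-U}$ is integrable, and:

(a) $\nabla f$ is $C_f$-Lipschitz with $C_f>0$, and $f+\frac\rho2\|\cdot\|^2$ is convex for some $\rho\in[0,C_f]$;

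(b) for non-zero matrices $A_j\in\mathbb R^{r_j\times d}$ and vectors $b_j\in\mathbb R^{r_j}$,
$$g(x)=\sum_{j=1}^m\|A_jx-b_j\|.$$

One may always take $\rho=C_f$, and $\rho=0$ when $f$ is convex. Part (b) contains $\|Ax-b\|_1$ for every matrix $A$. It also contains overlapping group penalties and isotropic total variation.

**Definition 1.** Let $\Pi_j$ be the orthogonal projector onto the row space of $A_j$. The *strength* of the penalty is
$$G=\Big\|\sum_{j=1}^m\sqrt{r_j}\,\|A_j\|\,\Pi_j\Big\|.\tag{1}$$

For $g=w\|\cdot\|_1$ we have $G=w$, whereas the Lipschitz constant of $g$ is $w\sqrt d$.

### B. Relative entropy and functional inequalities

Let $D(\nu\|\pi)=\int\log(d\nu/d\pi)\,d\nu$ denote relative entropy.

**Definition 2.** The law $\pi$ satisfies the log-Sobolev inequality LSI($\alpha$) if $D(\varphi^2\pi\|\pi)\le\frac2\alpha\mathbb E_\pi\|\nabla\varphi\|^2$ for all smooth $\varphi$ with $\mathbb E_\pi\varphi^2=1$. It satisfies the Poincaré inequality PI($\alpha$) if $\operatorname{Var}_\pi\varphi\le\frac1\alpha\mathbb E_\pi\|\nabla\varphi\|^2$ for all smooth $\varphi$.

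If $U$ is $\alpha$-strongly convex, then LSI($\alpha$) holds, and LSI($\alpha$) implies PI($\alpha$) [25]. Every log-concave density satisfies PI($\alpha$) for some $\alpha>0$ [26].

Write $\mathcal N_\eta=N(0,\eta I)$. The forward steps in the proofs of [19, Theorems 3 and 4] show that
$$D(\nu*\mathcal N_\eta\|\pi*\mathcal N_\eta)\le\frac{D(\nu\|\pi)}{1+\alpha\eta},\qquad \chi^2(\nu*\mathcal N_\eta\|\pi*\mathcal N_\eta)\le\frac{\chi^2(\nu\|\pi)}{1+\alpha\eta},\tag{2}$$
under LSI($\alpha$) and PI($\alpha$), respectively.

### C. Proximal methods and data augmentation in MCMC

Three lines of work are closest to ours.

*Composite sampling.* Liu and Chewi [20] obtain dimension dependence $\widetilde O(\sqrt d)$, given an oracle that samples from $e^{-g}$ times a Gaussian. Their result allows constraints and does not involve $G$. For total variation or a general analysis prior, however, that oracle is itself a sampling problem of the type studied here. Sun [21] uses only separate proximal mappings, and obtains a warm-start bound that is at least linear in $d$.

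*Scale-mixture Gibbs samplers.* Geometric ergodicity is known for the Bayesian lasso [12] and for its fused and group versions [13]. Lee and Zhang [14] and Cui and Qin [15] give mixing bounds for lasso models that are polynomial in the problem size. These four papers also update a variance parameter or further latent variables, which we do not.

*Entropy methods.* Ascolani, Lavenant, and Zanella [16] prove entropy contraction for random-scan Gibbs samplers under strong log-concavity, allowing a non-smooth term that is separable. Ascolani and Zanella [17] treat data augmentation for probit regression. We borrow from [16] the idea of applying only part of a transport map. In our setting the penalty is not separable and the augmented density is not log-concave, so other arguments are needed as well.

## III. Random Quadratic Envelopes

For every $\omega>0$, the quadratic $\frac\omega2\|\xi\|^2+\frac1{2\omega}$ lies above $\|\xi\|$. The gap between the two defines a probability density on $(0,\infty)$ [7]:
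$$k(\omega\mid\xi)=\frac{1}{\sqrt{2\pi\omega^3}}\exp\Big(\|\xi\|-\frac\omega2\|\xi\|^2-\frac1{2\omega}\Big).\tag{3}$$
For $\xi\ne0$, this is the inverse Gaussian law with mean $1/\|\xi\|$ and shape one. For $\xi=0$, it is the law of $Z^{-2}$ with $Z\sim N(0,1)$.

---

**Algorithm 1.** One iteration from $x$, given $\lambda\in(0,\infty]$.

1. Draw $\omega_j\sim k(\cdot\mid A_jx-b_j)$ independently for $j=1,\dots,m$.
2. If $\lambda<\infty$, independently draw $y\sim N(x,\lambda I)$.
3. Draw the next state from the density proportional to $e^{-U_{\omega,y}}$, where
$$U_{\omega,y}(x')=f(x')+\frac12\sum_{j}\omega_j\|A_jx'-b_j\|^2+\frac{\|x'-y\|^2}{2\lambda}.\tag{4}$$
The last term is omitted when $\lambda=\infty$.

---

We denote the Markov kernel by $P_\lambda$. When $f$ is quadratic, Step 3 is a Gaussian draw. In that case $P_\infty$ is the standard Gibbs sampler, with fixed hyperparameters, for the lasso [8], the fused and group lassos [9], quantile regression [10], and support vector machines [11]. Step 2 comes from the proximal sampler [18]. It makes Step 3 easy when $f$ is not quadratic.

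## IV. Properties of the Sampler

### A. Invariance

Draw $x\sim\pi$, and then draw $(\omega,y)$ by Steps 1 and 2. The factors $e^{\|A_jx-b_j\|}$ in (3) cancel $e^{-g(x)}$. Hence the conditional density $\pi(x\mid\omega,y)$ is proportional to $e^{-U_{\omega,y}(x)}$. It is proper for all $(\omega,y)$, because $U_{\omega,y}-U$ is bounded below. Thus $P_\lambda$ is a two-block Gibbs kernel. It is reversible with respect to $\pi$, and for centered $\varphi\in L^2(\pi)$,
$$\langle\varphi,P_\lambda\varphi\rangle_\pi=\operatorname{Var}\big(\mathbb E[\varphi(x)\mid\omega,y]\big).\tag{5}$$

### B. Entropy contraction and geometric ergodicity

**Theorem 1.** There is a universal constant $c\in(0,1)$ with the following property. Let Assumption 1 hold, let $\lambda\in(0,\infty]$, and set
$$\gamma=\frac{c\,\alpha}{\alpha+\lambda^{-1}+\rho+G\sqrt{C_f}+G^2\log d}.\tag{6}$$

(a) If $\pi$ satisfies LSI($\alpha$), then for every probability law $\nu$,
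$$D(\nu P_\lambda\|\pi)\le(1-\gamma)\,D(\nu\|\pi).$$

(b) If $\pi$ satisfies PI($\alpha$), then the spectrum of $P_\lambda$ on centered functions in $L^2(\pi)$ lies in $[0,1-\gamma]$.

*Proof.* See Appendices A–C.

**Remark 1.** By (b), the asymptotic variance of the stationary ergodic average of any $\varphi\in L^2(\pi)$ is at most $2\operatorname{Var}_\pi(\varphi)/\gamma$. The effective sample size per iteration is therefore at least $\gamma/2$.

**Remark 2.** The difficulty is that the weights $\omega_j$ are heavy-tailed and depend on the current state. Near a kink they can almost freeze a direction, and nearly dependent rows can together freeze further directions. The proof has three parts.

- The weights can be simulated from a Gaussian observation of $x$ whose random precision *does not depend on $x$*.
- On average, this observation says little about any fixed direction.
- A trace inequality controls the cost of transporting mass across the kinks, however they are arranged.

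A point mass has infinite relative entropy. One iteration removes this problem.

**Theorem 2.** Let Assumption 1 and LSI($\alpha$) hold, and define
$$D_0(x)=U(x)-\inf U+\frac d2\log\frac{C_f+\lambda^{-1}+G^2}{\alpha}+2d.$$
For every $x\in\mathbb R^d$ and $n\ge1$,
$$2\,\|P_\lambda^n(x,\cdot)-\pi\|_{\rm TV}^2\le D\big(P_\lambda^n(x,\cdot)\|\pi\big)\le D_0(x)(1-\gamma)^{n-1}.$$

*Proof.* See Appendix D.

The bound applies in particular at the maximum a posteriori (MAP) estimate, which typically lies on many kinks.

### C. Sharpness

**Theorem 3.** Let $0<\alpha\le C_f$, $G>0$, and $d\ge2+\sqrt{C_f}/G$. There exist a quadratic $f$ with $\alpha I\preceq\nabla^2f\preceq C_fI$, a penalty $g(x)=\|Ax\|_1$ of strength $G$, and a law $\nu$ with $0<D(\nu\|\pi)<\infty$, such that
$$D(\nu P_\infty\|\pi)\ge\Big(1-\frac{80\,\alpha}{\alpha+G\sqrt{C_f}+G^2\log d}\Big)D(\nu\|\pi).$$

*Proof.* See Appendix E.

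In this range of dimensions, Theorems 1 and 3 determine the worst-case one-step entropy contraction of $P_\infty$ for convex $f$, up to a universal constant. Theorem 3 is not a lower bound on the mixing time.

## V. Choice of $\lambda$

For quadratic $f$ we take $\lambda=\infty$. For general $f\in C^2$ we take $\lambda=1/(2C_f)$, which depends on neither the prior nor the accuracy. Define the mass matrix
$$M_\omega=C_fI+\sum_j\omega_jA_j^{\mathsf T}A_j.$$
Then (4) gives
$$M_\omega\preceq\nabla^2U_{\omega,y}\preceq3M_\omega.\tag{7}$$
HMC with mass matrix $M_\omega$ therefore sees a smooth, strongly convex potential of condition number at most three.

Let $\mathsf S(d,\delta)$ bound the expected number of gradient evaluations used by some algorithm for the following task. Given $W\in C^2(\mathbb R^d)$ with $I\preceq\nabla^2W\preceq3I$, and a point where $\|\nabla W\|\le1$, sample the density proportional to $e^{-W}$ within total variation distance $\delta$.

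**Theorem 4.** Let Assumption 1 and LSI($\alpha$) hold, with $f\in C^2$ and $\lambda=1/(2C_f)$. For $x_0\in\mathbb R^d$ and $\varepsilon\in(0,1/2)$, put
$$D_1=d+D_0(x_0)+\frac{\|\nabla f(x_0)\|^2}{C_f}+g(x_0),\qquad n=\Big\lceil C\Big(1+\frac{C_f+G^2\log d}{\alpha}\Big)\log\frac{D_1}{\varepsilon}\Big\rceil,$$
where $C$ is a universal constant. Then $\pi$ can be sampled within total variation distance $\varepsilon$ using at most $n$ factorizations of mass matrices and, in expectation, at most
$$n\Big[\mathsf S\Big(d,\frac{\varepsilon}{4n}\Big)+C\log\frac{nD_1}{\varepsilon}\Big]$$
evaluations of $\nabla f$.

*Proof.* See Appendix F.

**Remark 3.** The Picard HMC method of [22, Theorem 1.1] has $\mathsf S(d,\delta)=O\big((d+\log(d/\delta))^{1/5}\log^{13/2}(d/\delta)\big)$. Building on [23], the method of [24] has $\mathsf S(d,\delta)\le C_\theta(d+1/\delta)^\theta$ for every $\theta>0$. Theorem 4 transfers both bounds. It does not count the cost of linear algebra with $M_\omega$.

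**Remark 4.** Step 3 may instead be replaced by a kernel that is reversible for $\pi(\cdot\mid\omega,y)$, such as Metropolis-adjusted HMC. The chain then remains exactly reversible for $\pi$. If these kernels all have spectral gap at least $s$, the Dirichlet form of the chain is at least $s\,\mathbb E\operatorname{Var}(\varphi\mid\omega,y)$, as in [27]. Under PI($\alpha$), its spectral gap is therefore at least $s\gamma$.

## VI. Examples

### A. Total variation denoising

Let $f(x)=\|x-y^{\rm obs}\|^2/(2s^2)$ for an image with $d$ pixels, and let $g$ be $w$ times the isotropic total variation. Each block has $r_j\le2$ and $\|A_j\|\le\sqrt3\,w$, and each pixel belongs to at most three blocks. Hence $G\le3\sqrt6\,w$.

Here $\alpha=C_f=s^{-2}$, so $P_\infty$ has $1/\gamma=O(1+w^2s^2\log d)$. For bounded $ws$, the chain started at the MAP estimate is within $\varepsilon$ of the posterior after $O(\log d\,\log(d/\varepsilon))$ iterations. Each iteration draws one Gaussian vector whose precision is $s^{-2}I$ plus a weighted graph Laplacian.

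### B. Sparse logistic regression

Consider the logistic benchmark of [1], with design matrix $B$ and $g=w\|\cdot\|_1$. The gradient of $f$ is bounded, so Assumption 2(a) of [1] does not hold. The posterior is log-concave, however, and therefore satisfies PI($\alpha$) for some $\alpha>0$. We have $\rho=0$, $C_f=\|B\|^2/4$, and $G=w$. Theorem 1(b) gives $P_\lambda$ a spectral gap of at least
$$\frac{c\,\alpha}{\alpha+\lambda^{-1}+w\|B\|+w^2\log d}.$$

### C. Quantile regression and support vector machines

The check and hinge losses both equal $\frac12|t|$ plus a linear function of $t$, and the linear part can be placed in $f$. Take a $N(0,I/\alpha)$ prior and any design $B$ with rows of unit norm. Then $C_f=\alpha$ and $G=\|B\|^2/2$. Theorem 2 applies to $P_\infty$ with $1/\gamma=O(1+\|B\|^4\log d/\alpha)$, for all responses and all starting points.

## VII. Conclusion

For sum-of-norms priors under a log-Sobolev inequality, a randomly redrawn quadratic envelope contracts relative entropy at a rate governed by the strength $G$, with only logarithmic explicit dependence on the dimension. This gives a worst-case sharp rate for a classical family of Gibbs samplers, and it lets smooth HMC methods be applied to non-smooth posteriors.

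The results concern Algorithm 1 and do not give a rate for p-HMC with a fixed MY-envelope. They do not cover hard constraints, the nuclear norm, or random hyperparameters. The constant $c$ obtained below is small, and we have not tried to optimize it.

## Appendix

Throughout, $K$ denotes the kernel $x\mapsto\omega$ of Step 1.

### A. Proof of Theorem 1

The main work is the following statement about strongly log-concave targets.

**Proposition 1.** Let $g$ satisfy Assumption 1(b). Let $F$ be $\sigma$-strongly convex with $L$-Lipschitz gradient, and let $\mu\propto e^{-F-g}$. If
$$\sigma\ge144\,(G\sqrt L+G^2\log d),\tag{8}$$
then $D(\nu K\|\mu K)\le\frac12D(\nu\|\mu)$ for every $\nu$.

We deduce Theorem 1 by conditioning on a Gaussian observation, as in [18], [19], [28]. Put
$$\eta^{-1}=\lambda^{-1}+2\rho+288\,(G\sqrt{C_f}+G^2\log d)+144^2G^2.$$
Let $y'\sim N(x,\eta I)$ be conditionally independent of $\omega$ given $x$. Write $\nu_{y'}$ and $\pi_{y'}$ for the conditional laws of $x$ given $y'$ when $x\sim\nu$ and $x\sim\pi$.

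The law $\pi_{y'}$ has the form in Proposition 1, with $\sigma=\eta^{-1}-\rho$ and $L=\eta^{-1}+C_f$. Condition (8) holds because
$$144\,G\sqrt L\le144\,G\sqrt{C_f}+\tfrac12\eta^{-1}+\tfrac12144^2G^2.$$

Assume $D(\nu\|\pi)<\infty$, and let $D_\eta=D(\nu*\mathcal N_\eta\|\pi*\mathcal N_\eta)$. The chain rule gives $D(\nu\|\pi)=D_\eta+\mathbb E\,D(\nu_{y'}\|\pi_{y'})$. It also shows that the relative entropy between the two laws of $(\omega,y')$ is $D_\eta+\mathbb E\,D(\nu_{y'}K\|\pi_{y'}K)$.

Let $K_\lambda$ be the kernel $x\mapsto(\omega,y)$. Since $\eta\le\lambda$, we can obtain $y$ from $y'$ by adding noise, or discard $y'$ if $\lambda=\infty$. Data processing and Proposition 1 yield
$$D(\nu P_\lambda\|\pi)\le D(\nu K_\lambda\|\pi K_\lambda)\le\tfrac12D(\nu\|\pi)+\tfrac12D_\eta.\tag{9}$$
By (2), part (a) holds with rate $\alpha/(2\alpha+2\eta^{-1})$. As $d\ge2$, this is at least (6) for a universal $c$.

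For (b), take $\nu=(1+t\varphi)\pi$ with $\varphi$ bounded and centered. Divide the second inequality in (9) by $t^2/2$ and let $t\to0$. This gives
$$\operatorname{Var}\big(\mathbb E[\varphi\mid\omega,y]\big)\le\tfrac12\operatorname{Var}_\pi\varphi+\tfrac12\operatorname{Var}\big(\mathbb E[\varphi\mid y']\big).$$
The $\chi^2$ bound in (2) shows that the last variance is at most $\operatorname{Var}_\pi\varphi/(1+\alpha\eta)$. Now use (5) and the density of bounded functions in $L^2(\pi)$. ∎

### B. A Gaussian observation that dominates the weights

Let $Z_1,\dots,Z_m$ be independent standard normal variables, independent of $x$. Set
$$\Omega_j=\frac{4r_j}{Z_j^2},\qquad Q=\sum_j\Omega_jA_j^{\mathsf T}A_j.$$
Given $\Omega$, let $O_\Omega$ be the kernel that sends $x$ to independent observations $Y_j\sim N(A_jx-b_j,\Omega_j^{-1}I)$.

We use the measure $\beta(d\tau)=(2\pi)^{-1/2}\tau^{-3/2}d\tau$ on $(0,\infty)$, which satisfies
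$$\int(1-e^{-\tau u^2/2})\,\beta(d\tau)=|u|.\tag{10}$$
Comparing Laplace transforms shows that the points of a Poisson process with intensity $\kappa\beta$ have a sum distributed as $\kappa^2/Z^2$. We refer to [29] for thinning and for the Mecke formula.

**Lemma 1.** For all laws $\nu$ and $\mu$,
$$D(\nu K\|\mu K)\le\mathbb E_\Omega\,D(\nu O_\Omega\|\mu O_\Omega).$$

*Proof.* The law of $\Omega$ does not depend on $x$. By the chain rule and data processing, it is enough to generate $\omega_j$ from $(\Omega_j,Y_j)$ without knowing $x$. Fix $j$, drop that index, and write $\xi=Ax-b\in\mathbb R^r$.

Let $(\tau_i)$ be a Poisson process with intensity $\kappa\beta$, where $\kappa=2\sqrt{r/(r+1)}$. Put $\theta_i=(r+1)\tau_i$, so that $\Omega=\sum_i\theta_i$ has the law of $4r/Z^2$. Draw independent $Y^{(i)}\sim N(\xi,\theta_i^{-1}I)$.

Given $(\tau_i)$, the series $Y=\Omega^{-1}\sum_i\theta_iY^{(i)}$ converges almost surely and has law $N(\xi,\Omega^{-1}I)$. The residuals $Y^{(i)}-Y$ are jointly Gaussian with $Y$ and uncorrelated with it, and their law is free of $\xi$. Therefore the conditional law of the whole family $(\tau_i,Y^{(i)})_i$ given $(\Omega,Y)$ does not depend on $\xi$.

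Now keep point $i$ with probability
$$\kappa^{-1}(1+1/r)^{r/2}\exp\big(-\theta_i\|Y^{(i)}\|^2/(2r)\big).$$
This is at most one, because $(1+1/r)^{r+1}\le4$. A Gaussian integral shows that its mean given $\tau_i$ is $\kappa^{-1}e^{-\tau_i\|\xi\|^2/2}$. The kept points thus form a Poisson process with intensity $e^{-\tau\|\xi\|^2/2}\beta(d\tau)$. By (10), their sum $\omega$ satisfies
$$\mathbb E\,e^{-\omega u^2/2}=\exp\big(\|\xi\|-\sqrt{\|\xi\|^2+u^2}\big).$$
This is the Laplace transform of (3). ∎

**Lemma 2.** For $L>0$, the matrix $J=Q(LI+Q)^{-1}$ satisfies
$$\mathbb E_\Omega J\preceq\frac{8G\sqrt L+32G^2\log d}{L}\,I.$$

*Proof.* For a unit vector $u$,
$$u^{\mathsf T}Ju=\min_v\big\{\|u-v\|^2+v^{\mathsf T}Qv/L\big\}\le1.\tag{11}$$
We construct a good $v$ by successive random projections, as in the randomized Kaczmarz method [30].

The substitution $s=\tau^{-1/2}$ turns $\beta$ into $\sqrt{2/\pi}\,ds$. We may therefore realize $\Omega_j\|A_j\|^2/L$ as the sum of $s^{-2}$ over a homogeneous Poisson process on $(0,\infty)$ with rate
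$$p_j=\sqrt{8r_j/(\pi L)}\,\|A_j\|.$$
Superpose these independent processes to obtain marked points $(s_i,j_i)$. With $\epsilon=2G/\sqrt L$,
$$Q/L\preceq\sum_is_i^{-2}\Pi_{j_i},\qquad \Gamma:=\sum_jp_j\Pi_j\preceq\epsilon I.$$

Let $R_{s,t}$ be the product of the matrices $I-\Pi_{j_i}$ over $s<s_i<t$, with smaller $s_i$ placed further left. It is a contraction. Its factors are independent and identically distributed given their Poisson number, so $\mathbb E R_{s,t}=e^{-(t-s)\Gamma}$. For every fixed $z$, it follows that
$$\mathbb E\|(R_{s,t}-I)z\|^2\le2z^{\mathsf T}(I-e^{-(t-s)\Gamma})z\le2\epsilon(t-s)\|z\|^2.\tag{12}$$

Take $v=R_{0,1}u$. Then $\mathbb E\|u-v\|^2\le2\epsilon$. We split the remaining term of (11) according to the size of $s_i$.

*Points with $s_i>1$.* These are independent of $v$. Their expected contribution is at most $\epsilon\int_1^\infty s^{-2}ds=\epsilon$.

*Points with $s_i\le1/d$.* Such a point exists with probability at most $\sum_jp_j/d\le\operatorname{tr}\Gamma/d\le\epsilon$. On this event we use $u^{\mathsf T}Ju\le1$.

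*Points with $1/d<s_i\le1$.* By the Mecke formula, their expected contribution is
$$\int_{1/d}^1s^{-2}\sum_jp_j\,\mathbb E\|\Pi_jR(I-\Pi_j)z\|^2\,ds,$$
where $R=R_{0,s}$ and $z=R_{s,1}u$ are independent and $\|z\|\le1$. Since $\Pi_j(I-\Pi_j)=0$,
$$\Pi_jR(I-\Pi_j)z=\Pi_j(R-I)z-\Pi_j(R-I)\Pi_jz.$$
By (12), each of the sums $\sum_jp_j\mathbb E\|\Pi_j(R-I)z\|^2$ and $\sum_jp_j\mathbb E\|(R-I)\Pi_jz\|^2$ is at most $2\epsilon^2s$. The integral is therefore at most $8\epsilon^2\log d$.

Altogether, $\mathbb E\,u^{\mathsf T}Ju\le4\epsilon+8\epsilon^2\log d$. ∎

### C. Proof of Proposition 1

Since $\sigma\le L$, condition (8) implies $G/\sqrt L\le1/2$.

**Step 1: reduction to smooth densities.** Keep $K$ fixed. In the definition of $\mu$, replace $F$ and $g$ by their convolutions $\tilde F$ and $\tilde g$ with $\mathcal N_\delta$. The function $\tilde F$ has the same constants $\sigma$ and $L$, and $\tilde F+\tilde g\to F+g$ uniformly as $\delta\to0$.

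It suffices to prove the inequality for this smooth $\mu$ and for $\nu\propto\varphi\mu$, where $\varphi$ is smooth, positive, and constant outside a compact set. Indeed, as $\delta\to0$, both laws converge in total variation and the right side of the inequality converges. The left side is lower semicontinuous. The same reasoning extends the inequality to densities bounded above and below, by bounded almost-everywhere approximation. Truncation then covers every $\nu$ of finite relative entropy.

From now on, $V=\tilde F+\tilde g$, $\mu\propto e^{-V}$, and $\mathbb E$ denotes expectation over $x\sim\mu$.

We write $\tilde g$ as a mixture of one-dimensional kinks. For $\zeta\sim N(0,I_{r_j})$,
$$\|A_jx-b_j\|=\sqrt{\pi/2}\;\mathbb E_\zeta|\zeta^{\mathsf T}(A_jx-b_j)|.$$
The unit vector $a=A_j^{\mathsf T}\zeta/\|A_j^{\mathsf T}\zeta\|$ satisfies $aa^{\mathsf T}\preceq\Pi_j$, and $\mathbb E_\zeta\|A_j^{\mathsf T}\zeta\|\le\sqrt{r_j}\|A_j\|$. Convolution only adds Gaussian noise to the location of each kink. Hence there are a finite measure $\mathfrak n$ on unit vectors and uniformly bounded smooth probability densities $p_a$ on $\mathbb R$ such that
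$$\tilde g(x)=\iint|a^{\mathsf T}x-b|\,p_a(b)\,db\,\mathfrak n(da),\qquad\int aa^{\mathsf T}\,\mathfrak n(da)\preceq2GI.\tag{13}$$
In particular, $\nabla^2\tilde g(x)=2\int p_a(a^{\mathsf T}x)\,aa^{\mathsf T}\,\mathfrak n(da)$, and $\nabla^2V$ is bounded.

**Step 2: relative entropy through transport.** Both $\mu$ and $\nu$ have smooth positive densities on $\mathbb R^d$. The optimal transport map $T$ from $\mu$ to $\nu$ is therefore a $C^1$ diffeomorphism with symmetric positive definite Jacobian [31]. Write
$$\Delta=T(x)-x,\qquad X=\nabla\Delta\succ-I,\qquad\ell(t)=t-\log(1+t).$$
We have $\Delta,\nabla V\in L^2(\mu)$. Integrating $\operatorname{tr}\nabla T\ge0$ by parts against cutoff functions shows that $X\in L^1(\mu)$.

For a differentiable function $h$, let $\mathcal R_h(v)=h(x+v)-h(x)-\nabla h(x)^{\mathsf T}v$. Suppose that $S(x)=x+v(x)$ is an injective $C^1$ map with positive Jacobian determinant, with $v\in L^2(\mu)$ and $\nabla v\in L^1(\mu)$. Change of variables and the identity $\mathbb E[\nabla V^{\mathsf T}v]=\mathbb E\operatorname{tr}\nabla v$ give the standard formula [32]
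$$D(S_\#\mu\|\mu)=\mathbb E\big[\mathcal R_V(v)+\operatorname{tr}\nabla v-\log\det(I+\nabla v)\big].\tag{14}$$
Taking $S=T$, we obtain
$$D(\nu\|\mu)\ge\frac\sigma2\mathbb E\|\Delta\|^2+\operatorname{tr}H,\qquad H:=\mathbb E\,\ell(X)\succeq0.\tag{15}$$

**Step 3: partial transport.** Fix $\Omega$, let $J$ be as in Lemma 2, and put $S(x)=x+J\Delta$. Note that $0\preceq J\prec I$ and $S(x)=(I-J)(x+QT(x)/L)$.

Suppose that $S(x)=S(x')$, and put $z=T(x)-T(x')$. Then $x-x'=-Qz/L$. Monotonicity of $T$ gives $z^{\mathsf T}Qz\le0$, so $Qz=0$ and $x=x'$. Thus $S$ is injective. Moreover, $\det(I+JX)=\det(I+J^{1/2}XJ^{1/2})>0$.

We use the shifted chain rule of [33]. With $x\sim\mu$, compare the pair $(S(x),Y)$, where $Y\sim O_\Omega(T(x),\cdot)$, with the pair $(x,Y)$, where $Y\sim O_\Omega(x,\cdot)$. Their $Y$-marginals are $\nu O_\Omega$ and $\mu O_\Omega$. Since $T(x)-S(x)=(I-J)\Delta$,
$$D(\nu O_\Omega\|\mu O_\Omega)\le D(S_\#\mu\|\mu)+\tfrac12\mathbb E\big[\Delta^{\mathsf T}(I-J)Q(I-J)\Delta\big].$$

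Apply (14) to the first term. We have $\mathcal R_{\tilde F}(J\Delta)\le\frac L2\|J\Delta\|^2$ and $LJ^2+(I-J)Q(I-J)=LJ$.

For the Jacobian term, let $(e_i)$ be an orthonormal eigenbasis of $J^{1/2}XJ^{1/2}$, and set $u_i=J^{1/2}e_i$. Since $\|u_i\|\le1$, $\ell$ is convex, and $\ell(0)=0$, Jensen's inequality gives
$$\operatorname{tr}(JX)-\log\det(I+JX)=\sum_i\ell(u_i^{\mathsf T}Xu_i)\le\sum_iu_i^{\mathsf T}\ell(X)u_i=\operatorname{tr}(J\ell(X)).$$
We conclude that
$$D(\nu O_\Omega\|\mu O_\Omega)\le\frac L2\mathbb E[\Delta^{\mathsf T}J\Delta]+\operatorname{tr}(JH)+\mathbb E\,\mathcal R_{\tilde g}(J\Delta).\tag{16}$$
The next two steps bound the last term uniformly in $\delta$ and $\Omega$.

**Step 4: a trace inequality.** Let $\psi\ge0$ be locally Lipschitz, with $\psi\in L^2(\mu)$ and $\nabla\psi\in L^1(\mu)$. For a unit vector $e$, define
$$\mathcal T_\psi(e)=\sup_{b\in\mathbb R}\int_{\{e^{\mathsf T}x=b\}}\psi(x)\mu(x)\,d\mathcal H^{d-1}(x).$$
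On almost every line parallel to $e$, the supremum of $\psi\mu$ is at most half its total variation. Hence
$$\mathcal T_\psi(e)\le\tfrac12\mathbb E|\partial_e\psi|+\tfrac12\mathbb E\big[\psi|\partial_eV|\big].\tag{17}$$

Let $\chi(t)$ be $t/(2\sqrt L)$ clipped to $[-1,1]$. Then $|t|\le t\chi(t)+\sqrt L/2$. Integration by parts and $\partial_e^2V\ge0$ give
$$\mathbb E\big[\psi\,\chi(\partial_eV)\,\partial_eV\big]=\mathbb E\big[\partial_e\big(\psi\,\chi(\partial_eV)\big)\big]\le\mathbb E|\partial_e\psi|+\frac{\mathbb E[\psi\,\partial_e^2V]}{2\sqrt L}.$$
The formula for $\nabla^2\tilde g$ gives
$$\mathbb E[\psi\,\partial_e^2V]\le L\,\mathbb E\psi+2\int(e^{\mathsf T}e')^2\,\mathcal T_\psi(e')\,\mathfrak n(de').$$
Substituting these bounds into (17), we find
$$\mathcal T_\psi(e)\le\mathbb E|\partial_e\psi|+\frac{\sqrt L}2\mathbb E\psi+(\mathcal W\mathcal T_\psi)(e),\qquad (\mathcal Wh)(e):=\frac1{2\sqrt L}\int(e^{\mathsf T}e')^2h(e')\,\mathfrak n(de').\tag{18}$$

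The operator $\mathcal W$ preserves positivity. By (13), its norm on bounded functions is at most $G/\sqrt L\le1/2$.

Also, $\mathcal W$ maps the quadratic form of a matrix $H'\succeq0$ to the quadratic form of
$$\frac1{2\sqrt L}\int(e^{\mathsf T}H'e)\,ee^{\mathsf T}\,\mathfrak n(de)\succeq0,$$
whose trace is at most $\frac12\operatorname{tr}H'$. Consequently, $\sum_{k\ge0}\mathcal W^k$ maps $e\mapsto e^{\mathsf T}He$ to a form $e\mapsto e^{\mathsf T}\bar He$ with
$$\bar H\succeq0,\qquad\operatorname{tr}\bar H\le2\operatorname{tr}H.\tag{19}$$

**Step 5: the cost of crossing kinks.** Fix a unit vector $a$ and $b\in\mathbb R$. Put
$$q=a^{\mathsf T}J\Delta,\qquad\xi=a^{\mathsf T}x-b,\qquad r=L^{-1/2},\qquad\psi_t=(|q|-t)_+.$$
The remainder of the corresponding kink satisfies
$$|\xi+q|-|\xi|-\operatorname{sign}(\xi)\,q\le2(|q|-|\xi|)_+.\tag{20}$$

Let $\Theta(e)=\int_0^r\mathcal T_{\psi_t}(e)\,dt$, which is a bounded function by (17). On $\{|\xi|\le r\}$, we integrate over the hyperplanes $\{\xi=t\}$. On $\{|\xi|>r\}$, we use $(|q|-r)_+\le q^2/(4r)$. This gives
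$$\mathbb E(|q|-|\xi|)_+\le2\Theta(a)+\frac{\sqrt L}4\mathbb Eq^2.\tag{21}$$

To bound $\Theta$, observe that, almost everywhere,
$$\int_0^r\psi_t\,dt\le\frac{q^2}2,\qquad\int_0^r|\partial_e\psi_t|\,dt=r\,z\,|(Ja)^{\mathsf T}Xe|,\qquad z:=\min(|q|/r,1).$$
Since $\ell(t)\ge\frac14\min(|t|,t^2)$ and $z\le1$, we have $z|t|\le z^2+4\ell(t)$ for all $t>-1$. Expanding in an eigenbasis of $X$ and using $\|Ja\|\le1$, we obtain
$$z\,|(Ja)^{\mathsf T}Xe|\le z^2+2\,a^{\mathsf T}J\ell(X)Ja+2\,e^{\mathsf T}\ell(X)e.$$
Integrating (18) over $t\in(0,r)$ now yields
$$\Theta(e)\le\theta_a+2r\,e^{\mathsf T}He+(\mathcal W\Theta)(e),\qquad\theta_a:=\tfrac54\sqrt L\,\mathbb Eq^2+2r\,a^{\mathsf T}JHJa.$$
As $\Theta$ is bounded, iterating this inequality gives $\Theta(e)\le2\theta_a+2r\,e^{\mathsf T}\bar He$. With (21),
$$\mathbb E(|q|-|\xi|)_+\le\tfrac{21}4\sqrt L\,\mathbb Eq^2+8r\,a^{\mathsf T}JHJa+4r\,a^{\mathsf T}\bar Ha.$$

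The right side does not depend on $b$, and $\bar H$ does not depend on $a$. Integrate over $(a,b)$, using (13), (19), (20), and $\|J\|\le1$. The result is
$$\mathbb E\,\mathcal R_{\tilde g}(J\Delta)\le21\,G\sqrt L\;\mathbb E\|\Delta\|^2+\frac{64\,G}{\sqrt L}\operatorname{tr}H.\tag{22}$$

**Step 6: conclusion.** Neither $\Delta$ nor $H$ depends on $\Omega$. Average (16) over $\Omega$, and apply Lemma 1, Lemma 2, and (22). Writing $\Lambda=G\sqrt L+G^2\log d$, we get
$$D(\nu K\|\mu K)\le25\Lambda\,\mathbb E\|\Delta\|^2+\frac{72\Lambda}{L}\operatorname{tr}H\le\frac{72\Lambda}\sigma D(\nu\|\mu).$$
The last inequality uses (15) and $\sigma\le L$. By (8), the factor is at most $1/2$. ∎

### D. Proof of Theorem 2

Put $L=C_f+\lambda^{-1}+G^2$ and $Q_\omega=\sum_j\omega_jA_j^{\mathsf T}A_j$. Let $\mathbb E_x$ denote expectation over Steps 1 and 2 started from $x$. Data processing and Bayes' formula give
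$$0\le D(P_\lambda(x,\cdot)\|\pi)\le\mathbb E_x\log\frac{\pi(x\mid\omega,y)}{\pi(x)}.$$
Bound $U_{\omega,y}$ above by its tangent quadratic at $x$ with Hessian $LI+Q_\omega$, and integrate. This shows that
$$\pi(x\mid\omega,y)\le(2\pi)^{-d/2}\det(LI+Q_\omega)^{1/2}.$$

The density of $\omega_j$ is a decreasing function times the density of $Z^{-2}$, so $\omega_j$ is stochastically smaller than $Z^{-2}$. For $\kappa>0$,
$$\mathbb E\log(1+\kappa^2/Z^2)\le(2\pi)^{-1/2}\int_{\mathbb R}\log(1+\kappa^2/t^2)\,dt=\sqrt{2\pi}\,\kappa.$$
The function $\log\det(I+\cdot)$ is subadditive on positive semidefinite matrices. Therefore
$$\mathbb E_x\log\det(I+Q_\omega/L)\le\sqrt{2\pi/L}\sum_j\|A_j\|\operatorname{tr}\Pi_j\le\sqrt{2\pi/L}\;dG\le3d.$$
It follows that
$$0\le D(P_\lambda(x,\cdot)\|\pi)\le-\log\pi(x)+\frac d2\log\frac L{2\pi}+\frac{3d}2.$$
In particular, the target density is bounded, so $\inf U$ is finite.

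PI($\alpha$) gives $\operatorname{Cov}(\pi)\preceq I/\alpha$. The differential entropy of $\pi$ is thus at most $\frac d2\log(2\pi e/\alpha)$, and it is at least $-\log\sup\pi$. Hence
$$-\log\pi(x)\le U(x)-\inf U+\frac d2\log\frac{2\pi e}\alpha.$$
This proves $D(P_\lambda(x,\cdot)\|\pi)\le D_0(x)$. Theorem 1(a) and Pinsker's inequality complete the proof. ∎

### E. Proof of Theorem 3

Let $N=d-1$ and $x=(z,u)\in\mathbb R^N\times\mathbb R$. For $R>0$ and $w=\frac G2\sqrt{1+1/N}$, set
$$f(x)=\frac{C_f}2\|z\|^2+\frac\alpha2(u-R)^2,\qquad g(x)=w\sum_{i=1}^N\Big(\Big|z_i+\frac u{\sqrt N}\Big|+\Big|z_i-\frac u{\sqrt N}\Big|\Big).$$
The matrix in (1) equals $GI$. Given the weights $\omega_i^\pm$, Step 3 is a Gaussian draw. Eliminating $z$ shows that the conditional mean of $u$ is $\alpha R/(\alpha+\kappa)$, where
$$\kappa=\frac1N\sum_{i=1}^N\min_{t}\big\{C_ft^2+w^2\omega_i^+(t+1)^2+w^2\omega_i^-(t-1)^2\big\}.\tag{23}$$

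Take $\nu=N(0,s^2I)$, and let $\theta_s=\mathbb E[\alpha/(\alpha+\kappa)]$ when $x\sim\nu$. This number does not depend on $R$.

Let $R\to\infty$. Since $g\ge0$, the normalizing constant of $\pi$ is bounded above, so $D(\nu\|\pi)\le\alpha R^2/2+O(1)$. Since $g$ is Lipschitz and $\mathbb E_\pi\partial_uU=0$, we have $\mathbb E_\pi u=R+O(1)$. Talagrand's transport inequality [25] gives
$$D(\nu P_\infty\|\pi)\ge\frac\alpha2\big(\mathbb E_\pi u-\theta_sR\big)^2.$$
Thus
$$\liminf_{R\to\infty}\frac{D(\nu P_\infty\|\pi)}{D(\nu\|\pi)}\ge(1-\theta_s)^2\ge1-2\theta_s.\tag{24}$$
As $s\to0$, Scheffé's lemma shows that $\theta_s\to\theta_0$, the value at $x=0$. There $\omega_i^\pm=(Z_i^\pm)^{-2}$ with independent standard normal $Z_i^\pm$. We bound $\mathbb E[1/\kappa]$ under this law in two ways.

*First bound.* Drop the first term in (23). This gives $\kappa\ge\frac{2w^2}N\sum_i1/E_i$, where the variables $E_i=((Z_i^+)^2+(Z_i^-)^2)/2$ are independent standard exponentials.

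For $k\le k_0=\lceil N/2\rceil$, their order statistics satisfy $\mathbb E\,E_{(k)}\le k/(N-k+1)\le2k/N$. Let $h=\sum_{k\le k_0}1/k$, so that $h\ge\frac12\log d$. By the Cauchy–Schwarz inequality,
$$h^2\le\Big(\sum_i\frac1{E_i}\Big)\sum_{k\le k_0}\frac{E_{(k)}}{k^2}.$$
Using $w\ge G/2$, we obtain
$$\mathbb E[1/\kappa]\le\frac1{w^2h}\le\frac8{G^2\log d}.\tag{25}$$

*Second bound.* We claim that
$$\mathbb E[1/\kappa]\le\frac{30}{G\sqrt{C_f}}.\tag{26}$$
For $G>\sqrt{C_f}$, this follows from (25). Otherwise, drop the third term in (23) to get
$$\kappa\ge\frac1N\sum_i\Big(\frac1{C_f}+\frac{(Z_i^+)^2}{w^2}\Big)^{-1}.$$
Let $n=\lceil\sqrt{C_f}/G\rceil\le N$. Form $k=\lfloor N/n\rfloor\ge N/(2n)$ disjoint groups of $n$ indices, and keep the largest summand of each group.

Since $\Pr(|Z|>t)\le e^{-t\sqrt{2/\pi}}$, the minimum of $n$ independent squared standard normals has mean at most $\pi/n^2$. The inequality between harmonic and arithmetic means gives
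$$\mathbb E[1/\kappa]\le\frac Nk\Big(\frac1{C_f}+\frac\pi{n^2w^2}\Big)\le\frac{2n}{C_f}+\frac{8\pi}{nG^2}\le\frac{4+8\pi}{G\sqrt{C_f}}.$$
This proves (26).

Finally, $\theta_0\le\min\{1,\alpha\,\mathbb E[1/\kappa]\}$. By (25) and (26),
$$\theta_0\,(\alpha+G\sqrt{C_f}+G^2\log d)\le39\alpha.$$
Choose $s$ small and then $R$ large in (24). ∎

### F. Proof of Theorem 4

With $\lambda=1/(2C_f)$, we have $1/\gamma=O(1+(C_f+G^2\log d)/\alpha)$. By Theorem 2, the exact chain is within $\varepsilon/2$ of $\pi$ after $n$ iterations.

In each iteration, put $W(v)=U_{\omega,y}(M_\omega^{-1/2}v)$. By (7), $I\preceq\nabla^2W\preceq3I$. One evaluation of $\nabla W$ costs one evaluation of $\nabla f$. Let $\Xi=\|\nabla W(M_\omega^{1/2}x)\|^2$, where $x$ is the current state. We first show that $\mathbb E\,\Xi\le12D_1$ at every iteration of the exact chain.

At the first iteration, write $\xi_j=A_jx_0-b_j$. Then
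$$\Xi\le3\Big(\frac{\|\nabla f(x_0)\|^2}{C_f}+4C_f\|x_0-y\|^2+\sum_j\omega_j\|\xi_j\|^2\Big).$$
The last two terms in the parentheses have means $2d$ and $g(x_0)$, which gives the claim.

For later iterations, integrate the inequality $W(v-\theta)\le W(v)-\theta^{\mathsf T}\nabla W(v)+\frac32\|\theta\|^2$. This shows that $\mathbb E\,e^{\theta^{\mathsf T}\nabla W}\le e^{3\|\theta\|^2/2}$ under the density proportional to $e^{-W}$. Averaging over $\theta\sim N(0,I/6)$ gives $\mathbb E\,e^{\Xi/12}\le2^{d/2}$ under the stationary law of $(x,\omega,y)$.

By Theorem 2, the actual law of $(x,\omega,y)$ has relative entropy at most $D_0(x_0)$ with respect to the stationary one. The variational formula for relative entropy then gives $\mathbb E\,\Xi\le12(D_0(x_0)+d)\le12D_1$.

We implement Step 3 as follows.

1. If $\Xi>48nD_1/\varepsilon$, stop and return $x_0$.
2. Otherwise, run gradient descent on $W$ from the current state with step size $1/2$. Each step at least halves $\|\nabla W\|$, so $O(\log(nD_1/\varepsilon))$ steps reach $\|\nabla W\|\le1$.
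3. Call the smooth sampler with accuracy $\varepsilon/(4n)$, and undo the change of variables.

By Markov's inequality and a union bound, the stopping rule changes the output law of the exact chain by at most $\varepsilon/4$. Coupling the calls one at a time shows that inexact sampling adds at most $\varepsilon/4$. The total error is at most $\varepsilon$. Summing the costs over the $n$ iterations gives the stated bound. ∎

## References

[1] A. Shukla, D. Vats, and E. C. Chi, "Proximal Hamiltonian Monte Carlo," arXiv:2510.22252, 2025.

[2] M. Pereyra, "Proximal Markov chain Monte Carlo algorithms," *Stat. Comput.*, 2016.

[3] L. Chaari, J.-Y. Tourneret, C. Chaux, and H. Batatia, "A Hamiltonian Monte Carlo method for non-smooth energy sampling," *IEEE Trans. Signal Process.*, 2016.

[4] A. Durmus, É. Moulines, and M. Pereyra, "Efficient Bayesian computation by proximal Markov chain Monte Carlo: When Langevin meets Moreau," *SIAM J. Imaging Sci.*, 2018.

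[5] A. Beskos, N. Pillai, G. Roberts, J.-M. Sanz-Serna, and A. Stuart, "Optimal tuning of the hybrid Monte Carlo algorithm," *Bernoulli*, 2013.

[6] V. C. Dinh, L. S. T. Ho, and C. V. Nguyen, "Hamiltonian Monte Carlo on ReLU neural networks is inefficient," in *NeurIPS*, 2024.

[7] D. F. Andrews and C. L. Mallows, "Scale mixtures of normal distributions," *J. R. Stat. Soc. B*, 1974.

[8] T. Park and G. Casella, "The Bayesian lasso," *J. Amer. Statist. Assoc.*, 2008.

[9] M. Kyung, J. Gill, M. Ghosh, and G. Casella, "Penalized regression, standard errors, and Bayesian lassos," *Bayesian Anal.*, 2010.

[10] H. Kozumi and G. Kobayashi, "Gibbs sampling methods for Bayesian quantile regression," *J. Stat. Comput. Simul.*, 2011.

[11] N. G. Polson and S. L. Scott, "Data augmentation for support vector machines," *Bayesian Anal.*, 2011.

[12] K. Khare and J. P. Hobert, "Geometric ergodicity of the Bayesian lasso," *Electron. J. Stat.*, 2013.

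[13] D. Vats, "Geometric ergodicity of Gibbs samplers in Bayesian penalized regression models," *Electron. J. Stat.*, 2017.

[14] H. Lee and K. Zhang, "Fast mixing of data augmentation algorithms: Bayesian probit, logit, and lasso regression," arXiv:2412.07999.

[15] J. Cui and Q. Qin, "Convergence analysis of data augmentation algorithms in Bayesian lasso models with log-concave likelihoods," arXiv:2512.20041.

[16] F. Ascolani, H. Lavenant, and G. Zanella, "Entropy contraction of the Gibbs sampler under log-concavity," arXiv:2410.00858.

[17] F. Ascolani and G. Zanella, "Mixing times of data-augmentation Gibbs samplers for high-dimensional probit regression," preprint, 2025.

[18] Y. T. Lee, R. Shen, and K. Tian, "Structured logconcave sampling with a restricted Gaussian oracle," in *COLT*, 2021.

[19] Y. Chen, S. Chewi, A. Salim, and A. Wibisono, "Improved analysis for a proximal algorithm for sampling," in *COLT*, 2022.

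[20] L. Liu and S. Chewi, "A proximal gradient algorithm for composite log-concave sampling," arXiv:2605.12461.

[21] Q. Sun, "High-accuracy sampling by smoothing and terminal rejection," arXiv:2612.42296.

[22] F. Chen, S. Chewi, J. Lu, and M. S. Zhang, "High-accuracy simulation of Picard HMC, part I: Gaussian cloud correction," arXiv:2609.38710.

[23] OpenAI, "Subpolynomial query complexity for well-conditioned log-concave sampling," preprint, 2026.

[24] W. Guo, B. Yuan, Y. He, J. Liang, M. Tao, and Y. Chen, "Subpolynomial-query proximal sampling beyond log-concavity," arXiv:2611.03442.

[25] D. Bakry, I. Gentil, and M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

[26] S. G. Bobkov, "Isoperimetric and analytic inequalities for log-concave probability measures," *Ann. Probab.*, 1999.

[27] Q. Qin, N. Ju, and G. Wang, "Spectral gap bounds for reversible hybrid Gibbs chains," *Ann. Statist.*, 2025.

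[28] Y. Chen and R. Eldan, "Localization schemes: A framework for proving mixing bounds for Markov chains," in *FOCS*, 2022.

[29] G. Last and M. Penrose, *Lectures on the Poisson Process*. Cambridge Univ. Press, 2017.

[30] T. Strohmer and R. Vershynin, "A randomized Kaczmarz algorithm with exponential convergence," *J. Fourier Anal. Appl.*, 2009.

[31] D. Cordero-Erausquin and A. Figalli, "Regularity of monotone transport maps between unbounded domains," *Discrete Contin. Dyn. Syst.*, 2019.

[32] D. Cordero-Erausquin, "Some applications of mass transport to Gaussian-type inequalities," *Arch. Ration. Mech. Anal.*, 2002.

[33] J. M. Altschuler and S. Chewi, "Shifted composition I: Harnack and reverse transport inequalities," arXiv:2311.14520.
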